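# Storage needed for minimization from gradients

Claude

*Autonomous unpublished manuscript*

A method which minimizes smooth, strongly convex functions of $N$ variables from their exact gradients must either store nearly as many bits as a variance matrix occupies, or make a superpolynomial number of evaluations. Fix $\gamma>0$ and $0<\delta<\min(\gamma,1)$, and let the condition number be of order $\exp(N^\gamma)$. Then every method with $N^{2+\gamma-\delta}$ bits, randomized or not, needs $N^{\Omega(\log N)}$ evaluations, even on functions which are almost quadratic. The method is assumed to receive no exact function values, and to evaluate at points having at most $\exp(N^{\gamma-\delta})$ digits on each side of the binary point. On almost quadratic functions, $N^{O(\log N)}$ evaluations suffice with $N^{1+\gamma+o(1)}$ bits and a read-only random string, while a variance algorithm with $O(N^{2+\gamma})$ bits needs only $O(N^{1+\gamma})$.

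## 1. Introduction

The variance algorithm (Davidon, 1968) stores an estimate for the inverse of the matrix of second derivatives. The conjugate gradient algorithm stores only a few vectors, yet minimizes a quadratic in about as many steps. Davidon's argument for the matrix was that conjugate gradients may never recover from non-quadratic behaviour. We ask whether this is a defect of one algorithm, or the price of doing without the matrix.

The general relation between storage and evaluations was posed as a problem by Woodworth and Srebro (1019907.00762, 2019). Superlinear lower bounds for non-smooth convex functions were proved by Marsden *et al.* (2022), Blanchard, Zhang and Jaillet (2023), Chen and Peng (2023), and Menart, Nikolov and Shamir (2026). These allow exact function values, which ours does not, but to our knowledge they are all fixed powers of $N$, apart from logarithms. Much larger bounds hold for finding a point in a convex set (Blanchard, 2024; see also Yu and Blanchard, 2026). There the separating planes need not be the gradients of one convex function. We know of no earlier superpolynomial bound for minimization from exact gradients.

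We write $\|z\|$ for the Euclidean length. Given a positive definite matrix $A$, we put $|z|=(z\cdot Az)^{1/2}$ and $|g|_*=(g\cdot A^{-1}g)^{1/2}$.

DEFINITION: Let $\eta\le 1/4$. A function $\phi$ with gradient $g$ is of *type* $(\kappa,\eta)$ if $\|g(0)\|=1$ and, for some $A$ with $I\preceq A\preceq\kappa I$,
$$|g(x)-g(y)-A(x-y)|_*\le\eta\,|x-y|\qquad\text{for all }x,y.$$

Such a function is strongly convex and has a Lipschitz gradient, with condition number at most $2\kappa$. Wherever its second derivatives exist, their matrix lies between $(1-\eta)A$ and $(1+\eta)A$.

DEFINITION: A *method with storage $M$ and $B$ digits* has $2^M$ states, one of them initial. At each step its state determines a point whose coordinates are multiples of $2^{-B}$, of magnitude at most $2^B$. It receives the exact gradient there and chooses its next state. Both rules are arbitrary, and may depend on the step number and on a read-only random string, which is not counted as storage. The method *succeeds* when it evaluates at a point where the excess of $\phi$ above its minimum is at most half that at the origin.

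For an exact quadratic, the matrix need not be stored. Its columns can be read again whenever they are wanted, so the linear-space solver of Liu, Nguyen and Yang (2025) succeeds with $O(N\log N\kappa)$ bits and $(N\log\kappa)^{O(1)}$ evaluations. Theorem 6 shows that, for $\kappa=\exp(N^\gamma)$, no method of the kind just defined can do this once $\eta$ is as large as $\exp(-N^{\gamma-\delta})$.

The proof hides the small eigenvalues of $A$ under a random vector field which is not a gradient. It then produces a convex function whose gradient agrees exactly with the perturbed field at every point the method is likely to examine. The idea of forcing a method to find many approximate null vectors is due to Marsden *et al.* (2022), and that of nesting such tasks to Blanchard (2024). Other sources are credited where they are used.

## 2. The construction

Fix $\gamma>0$ and $0<\delta<\min(\gamma,1)$, and put $\zeta=\delta/5$. Throughout, $N$ is large, and $c$ denotes absolute constants. The following quantities are required:
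$$\kappa=\exp(N^\gamma),\qquad \eta=\exp(-N^{\gamma-\delta}),\qquad B=\lfloor1/\eta\rfloor,\qquad J=2B,\qquad Q=\exp(N^{\gamma-2\zeta}),$$
$$R=\lfloor N^\zeta\rfloor,\qquad L_0=\lfloor\zeta\log_2N\rfloor,\qquad L=L_0+\lceil1/\zeta\rceil,\qquad T=R^{L_0},\qquad n=\lfloor N/2L\rfloor .$$
Each of $N$, $T$, $J$ and $1/\eta$ is $Q^{o(1)}$. Let $X$ be the finite set of points available to a method with $B$ digits, and let $b$ be a fixed unit vector.

The steps of the construction are:

(1) Let $G_1,\dots,G_L$ be independent $n\times N$ matrices of independent standard normal entries. Define $a_{L+1}=1$, $a_j=Q^8a_{j+1}^2$, and
$$A=I+\sum_{j=1}^La_jG_j^{\mathsf T}G_j .$$

(2) Put $h=1-1/J$. Given $A$, let $\Phi:X\to\mathbb R^N$ have independent components, each a fractional Brownian field. That is, each is a centred Gaussian process with
$$\Phi_i(0)=0,\qquad E\,(\Phi_i(x)-\Phi_i(y))^2=|x-y|^{2h}.$$
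Define the *ideal field*
$$\bar g(x)=Ax-b+Q^{-1}\Phi(x).$$

(3) Replace $\bar g$ by the gradient of a function $\phi$, using Theorem 1 below.

Call the outcome of the first two steps *regular* if $\|G_j\|\le3\sqrt N$ for every $j$, and
$$\|\Phi(x)-\Phi(y)\|\le Q^{1/4}|x-y|\qquad\text{for all }x,y\in X.\tag{1}$$

The bounds on the $G_j$ hold with probability $1-o(1)$. Since
$$\ln a_1=8(2^L-1)\ln Q=O(N^{\gamma-\zeta}),$$
they imply $A\preceq\kappa I$. Distinct points of $X$ then satisfy
$$2^{-J}\le|x-y|\le2^J,\qquad\text{and so}\qquad \tfrac12\le|x-y|^{h-1}\le2.\tag{2}$$
Hence (1) fails for a given pair with probability at most $\exp(-Q^{1/2}/10)$. There are $\exp(Q^{o(1)})$ pairs, so the outcome is regular with probability $1-o(1)$.

The squaring in step (1) has a simple purpose. A unit displacement which is not nearly annihilated by $G_j$ changes $Q^{-1}\Phi$ by about $a_j^{1/2}/Q$. This is enough to conceal the term with coefficient $a_{j+1}$.

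## 3. Analysis of the construction

STEP (3) rests on the fact that a Lipschitz field can be made a gradient by giving it up on thin slabs. Results of this kind go back to Alberti (1991), and Cantor set constructions for prescribed gradients appear in Balogh (2003). On a finite set, the resulting gradient can also be kept Lipschitz.

We use the following extension theorem (Wells, 1973; Le Gruyer, 2009). Suppose numbers $\psi(x)$ and vectors $F(x)$ are given on a subset of a Euclidean space, with
$$\|F(x)-F(y)\|\le\lambda\|x-y\|,\qquad|\psi(y)-\psi(x)-F(x)\cdot(y-x)|\le\lambda\|x-y\|^2 .$$
Then $\psi$ extends to a differentiable function on the whole space, whose gradient is $5\lambda$-Lipschitz and equals $F$ on the subset.

THEOREM 1. Let $Y\subset\mathbb R^N$ be a finite set containing the origin, with all distances in $[2^{-J},2^J]$. Let $F:Y\to\mathbb R^N$ be $\mu$-Lipschitz, and let $0<\theta<1$. There is a random function $\psi$, whose gradient is always $80N\mu/\theta^2$-Lipschitz, such that for each $x\in Y$,
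$$\Pr(\nabla\psi(x)\ne F(x))\le6NJ\theta .$$

PROOF: Take the nested grids of cubes of side $2^i$, for $-J-\lceil\log_2N\rceil\le i\le J$, and translate them all by one vector uniform in $[0,2^J)^N$. Discard a point if, for some $i$, it is within $\theta2^i$ of a face of its cube of side $2^i$. There are at most $3J$ grids, so a given point is discarded with probability at most $6NJ\theta$.

Choose a point of $Y$ in every cube which meets $Y$. For $x\in Y$, let $p_i$ be the point chosen in its cube of side $2^i$, and put $p_{J+1}=0$. The smallest cubes hold at most one point, so this chain ends at $x$. Define
$$\psi(x)=\sum_iF(p_{i+1})\cdot(p_i-p_{i+1}).$$

Let $x\ne y$ be retained points, and let $2^i$ be the largest side for which their cubes differ. Then $\|x-y\|\ge\theta2^i$. Their chains agree as far as $p_{i+1}$. From there on, both lie within $\sqrt N\,2^{i+1}$ of $x$, and their combined length is at most $\sqrt N\,2^{i+3}$. Replacing each $F(p)$ on these parts by $F(x)$ turns $\psi(y)-\psi(x)$ into $F(x)\cdot(y-x)$. Hence
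$$|\psi(y)-\psi(x)-F(x)\cdot(y-x)|\le16N\mu\,4^i\le16N\mu\,\theta^{-2}\|x-y\|^2 .$$
Apply the extension theorem to the retained points. *QED.*

For a regular outcome, we apply this with $Y=A^{1/2}X$ and $F(A^{1/2}x)=Q^{-1}A^{-1/2}\Phi(x)$. Since $A\succeq I$, we may take $\mu=Q^{-3/4}$. We choose $\theta=Q^{-1/4}$ and define
$$\phi(x)=\tfrac12x\cdot Ax-b\cdot x+\psi(A^{1/2}x).$$
If the outcome is not regular, or the origin is discarded, we take $\phi(x)=\frac12\|x\|^2-b\cdot x$ instead. Since $80NQ^{-1/4}\le\eta$, the function is always of type $(\kappa,\eta)$, with $g(0)=-b$.

The first $T$ points chosen by a method which is fed $\bar g$ are independent of the translation of the grids. With probability $1-o(1)$, none of them is discarded, nor is the origin. The run on $\phi$ then coincides with the run on $\bar g$. It therefore suffices to study the ideal field.

STEP (2) supplies a field whose distribution is insensitive to small changes in its mean and in its metric. In the next two theorems, (2) is assumed. The set $P=\{x_0=0,x_1,\dots,x_t\}$ consists of distinct points of $X$, with $t\le2T$. Differences of its points are called *displacements*. The covariance matrix of $(\Phi_1(x_1),\dots,\Phi_1(x_t))$ is denoted by $\Sigma$.

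The first theorem is a form of local nondeterminism (compare Pitt, 1978), with a constant which does not depend on the dimension.

THEOREM 2. Let $f$ be a real function on $P$ with $f(0)=0$, having Lipschitz constant 1 for the norm $|\cdot|$. Then, for all $\alpha\in\mathbb R^t$,
$$\Big|\sum\alpha_sf(x_s)\Big|\le W(\alpha\cdot\Sigma\alpha)^{1/2},\qquad W=cT^3J^{1/2}.$$
In particular, $\Sigma$ is non-singular and $\|\Sigma^{-1/2}f\|\le W$.

PROOF: Define $\alpha_0$ so that the $\alpha_s$ sum to zero. Then $\alpha\cdot\Sigma\alpha=-\frac12\sum\alpha_r\alpha_s|x_r-x_s|^{2h}$. Let $\xi$ be normal with mean zero and covariance $A$, and put $u_s=\xi\cdot x_s$. Define
$$S=\int\Big|\sum\alpha_se^{i\omega u_s}\Big|^2|\omega|^{-1-2h}d\omega=-k\sum\alpha_r\alpha_s|u_r-u_s|^{2h},$$
where $k=\int(1-\cos\omega)|\omega|^{-1-2h}d\omega\le J/2+2/h\le J$. The absolute moment of order $2h$ of a standard normal variable is at most one, so $ES\le2J\,\alpha\cdot\Sigma\alpha$.

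Put $p=t+1$. With probability at least $0.6$, every pair satisfies $|u_r-u_s|\ge|x_r-x_s|/p^2$. By Markov's inequality we can fix a $\xi$ with this property and with $S\le4J\,\alpha\cdot\Sigma\alpha$.

The step function $\Theta(u)=\sum_{u_s>u}\alpha_s$ has compact support, and $S=\int|\hat\Theta|^2|\omega|^{1-2h}d\omega$. Consider a gap of length $\lambda$ between consecutive $u_s$, and let $\chi$ be the triangular probability density on it. The value of $\Theta$ on the gap is $\int\Theta\chi$. By Plancherel's formula and Schwarz's inequality, its square is at most
$$cS\int|\hat\chi|^2|\omega|^{2h-1}d\omega\le cS\lambda^{-2h}.$$

Summation by parts writes $\sum\alpha_sf(x_s)$ as a sum over the gaps of $\Theta$ times the increment of $f$. That increment is at most the distance $d$ between the two points, and $d\le p^2\lambda$. Each of the $t$ terms is therefore at most $cS^{1/2}p^2d^{1-h}$, and $d^{1-h}\le2$. *QED.*

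THEOREM 3. Let $\hat A=A+D$ be positive definite. Suppose that $|z\cdot Dz'|\le\epsilon|z||z'|$ for all displacements $z,z'$, where $\epsilon\le1/100$. If $\hat\Sigma$ is formed from $\hat A$ as $\Sigma$ is from $A$, then
$$\|\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}\|\le c\,\epsilon W^2 .$$

PROOF: Put $v(z)=(z\cdot\hat Az)^h-(z\cdot Az)^h$, so that
$$v(z)=h\int_0^1(z\cdot Az+\tau z\cdot Dz)^{h-1}\,(z\cdot Dz)\,d\tau .\tag{3}$$
We claim that, whenever $e$, $f$ and the four arguments below are displacements,
$$|v(w+e+f)-v(w+e)-v(w+f)+v(w)|\le c\,\epsilon|e||f|.\tag{4}$$

Assume $|e|\le|f|$, and first suppose $|f|\le|w|/4$. For $z$ in the parallelogram, $|z|$ is comparable with $|w|$. By bilinearity, $|z\cdot Dz|\le c\epsilon|w|^2$ and $|z\cdot De|\le c\epsilon|w||e|$, and similarly for $f$. Differentiating (3) along $e$ and $f$, and using (2), gives (4).

In the same way, one differentiation gives
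$$|v(w+e)-v(w)|\le c\,\epsilon|e|(|w|+|e|)$$
when $|e|\le|w|/4$. This also holds for larger $e$, since $|v(z)|\le c\epsilon|z|^2$ for every displacement. Using it at $w$ and at $w+f$ gives (4) when $|f|>|w|/4$.

The entries of $\hat\Sigma-\Sigma$ are $k(x,y)=\frac12(v(x)+v(y)-v(x-y))$, which vanishes if either point is the origin. By (4), the function $y\mapsto k(x,y)-k(x',y)$ has Lipschitz constant $c\epsilon|x-x'|$. By Theorem 2, the function $x\mapsto\sum\alpha_sk(x,x_s)$ therefore has Lipschitz constant $c\epsilon W(\alpha\cdot\Sigma\alpha)^{1/2}$. A second application gives $|\alpha\cdot(\hat\Sigma-\Sigma)\alpha|\le c\epsilon W^2\,\alpha\cdot\Sigma\alpha$. *QED.*

STEP (1) makes accurate null vectors expensive. Write $\operatorname{vol}$ for the volume of the parallelepiped spanned by a list of vectors. The conditioning in the next proof is that used by Braverman *et al.* (2020).

THEOREM 4. Let $G$ be an $n\times N$ standard normal matrix, and let $q\le n/2$. Let orthonormal vectors $r_1,\dots,r_q$ be chosen successively, each from the earlier products $G^{\mathsf T}Gr_s$ and independent random numbers. Then, for all $v>0$,
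$$\Pr(\operatorname{vol}(Gr_1,\dots,Gr_q)\le v)\le v^{2\lfloor n/4\rfloor}.$$

PROOF: Reveal $Gr_s$ as well as $G^{\mathsf T}Gr_s$. After $t-1$ steps, consider the block of $G$ from the orthogonal complement of the $r_s$ to that of the $Gr_s$. By induction, this block is conditionally standard normal and the rest of $G$ is known. Indeed, step $t$ reveals the column of the block along $r_t$, and then its row along that column, and nothing else.

The distance of $Gr_t$ from the span of its predecessors is the length of this column. The squared volume is thus a product of independent $\chi^2$ variables with $k=n,\dots,n-q+1$ degrees of freedom. For $s=\lfloor n/4\rfloor$, each has
$$E(\chi_k^2)^{-s}=1/\big((k-2)(k-4)\cdots(k-2s)\big)\le1 .$$
Apply Markov's inequality. *QED.*

We now combine the first two steps.

DEFINITION: Vectors $z_1,\dots,z_k$ are *$j$-independent* if the Euclidean distance of each $z_i$ from the span of its predecessors exceeds $|z_i|/(Q^3a_j)$. The *$j$-rank* of a set of points is the greatest length of a $j$-independent sequence of its displacements, the origin being counted among the points.

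A subsequence of a $j$-independent sequence is $j$-independent.

THEOREM 5. Fix a deterministic procedure, with unlimited storage, which evaluates $\bar g$ at no more than $2T$ points of $X$. Let $1\le j\le L$, and let $m,K$ be positive integers with $m\le4R^2K$ and $m+K\le n/2$. The probability that the outcome is regular, and that the points have $j$-rank less than $m$ but $(j+1)$-rank at least $K$, is at most $Q^{-nK/4}$.

PROOF: We may suppose that no point is repeated and that the origin is not evaluated. Condition on the matrices other than $G=G_j$, and write $A=A_0+H$, where $H=a_jG^{\mathsf T}G$. We shall imitate the procedure using few products with $H$.

*The record.* Keep a list of displacements, initially empty, and let $\Pi$ be the orthogonal projection on its span. After each point is chosen, and before it is answered, append displacements one at a time, by a fixed rule, as long as there is one which violates
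$$\|(I-\Pi)z\|\le|z|/(Q^3a_j).\tag{5}$$
The list is $j$-independent, so in the event considered it has fewer than $m$ members. The *record* consists of the pairs of indices which define them, followed by the pairs which define $K$ displacements that are $(j+1)$-independent. Each member of the list involves the newest point at the time it is appended, so the record also determines that time. There are at most
$$(2T+2)^{2(m+K)}=Q^{o(K)}$$
records, since $R^2\ln^2N=o(\ln Q)$. Fix one of them.

*The imitation.* This forms the list as the record directs, orthonormalizes it, and multiplies its members by $H$. It thus knows $H\Pi$. It draws each answer from the conditional normal distribution, given the earlier answers, which would apply if the field had mean $(A_0+H\Pi)x-b$ and were built from the metric $\hat A=A_0+\Pi H\Pi$. The current $\Pi$ is used at each step.

Consider a matrix $G$ and a sequence of answers which belong to the event and have the given record. At any step, (5) holds for all displacements, and $\|H\|\le9Na_j$. Since $\|z\|\le|z|$, Theorem 3 applies with $\epsilon=18NQ^{-3}$.

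Subtract the true mean from the answers and multiply by $Q$. The result is $\Phi$, whose Lipschitz constant is at most $Q^{1/4}$. Using the imitation's mean changes the result by $QH(I-\Pi)x$, whose Lipschitz constant on the points is at most $9NQ^{-2}$.

Now transform each of the $N$ components by $\Sigma^{-1/2}$. By Theorems 2 and 3:

- the data have length at most $Q^{1/4+o(1)}$;
- the two means differ by at most $Q^{-2+o(1)}$;
- the two covariance matrices are $I$ and a matrix within $Q^{-3+o(1)}$ of $I$.

The logarithms of the two joint normal densities therefore differ by at most $Q^{-1}$. This holds both with and without the newest point, so the logarithms of the two conditional densities of the newest answer differ by at most $2Q^{-1}$. Multiplying over at most $2T$ steps, the true density of the answers is at most twice that under the imitation. It remains to bound the probability of the event under the imitation.

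*The volume.* At the end, let the imitation adjoin the $K$ displacements $z_i$ named in the record. Let it continue the orthonormalization, omitting dependent vectors and adding others, until it has $q=m+K$ vectors $r_s$. Theorem 4 applies to these.

In the event, let $d_i$ be the distance of $z_i$ from the span of $z_1,\dots,z_{i-1}$. Then
$$\|Gz_i\|\le a_j^{-1/2}|z_i|\le a_j^{-1/2}Q^3a_{j+1}d_i=d_i/Q .$$
By Hadamard's inequality, $G$ multiplies volume on the span of the $z_i$ by at most $Q^{-K}$. Hence
$$\operatorname{vol}(Gr_1,\dots,Gr_q)\le Q^{-K}(3\sqrt N)^m=Q^{-K(1-o(1))}.$$
By Theorem 4, this has probability at most $Q^{-nK(1/2-o(1))}$. Doubling, and summing over the records, completes the proof. *QED.*

## 4. The number of evaluations

Storage has played no part so far. It enters through the number of ways in which a portion of a run can begin.

THEOREM 6. Fix $\gamma>0$ and $0<\delta<\min(\gamma,1)$. Let $\kappa=\exp(N^\gamma)$ and $\eta=\exp(-N^{\gamma-\delta})$. There is a distribution on functions of type $(\kappa,\eta)$ such that every method with storage $M\le N^{2+\gamma-\delta}$, and at most $\exp(N^{\gamma-\delta})$ digits, succeeds within
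$$N^{(\delta^2/25)\ln N}$$
gradient evaluations with probability $o(1)$ as $N\to\infty$, uniformly over such methods.

PROOF: The stated number is at most $T=\exp\big((\zeta^2/\ln2-o(1))\ln^2N\big)$. Fix the random string, and feed the method the ideal field. Put $K=\lfloor n/16R^2\rfloor$ and $m=4R^2K$.

A *$j$-segment* is a run of $R^{j-1}$ consecutive steps among the first $T$, begun in any state, whether or not the method actually reaches that state. Running two prescribed $j$-segments in succession is a procedure to which Theorem 5 applies. There are at most $L(2^MT)^2$ choices of $j\le L_0$ and of the two segments, while $nK\ln Q$ is of order $N^{2+\gamma-4\zeta}/\ln^2N$ and $M\le N^{2+\gamma-5\zeta}$. With probability $1-o(1)$, therefore, the outcome is regular and the following holds for all $j\le L_0$:

(A) If the union of two $j$-segments has $j$-rank less than $m$, then it has $(j+1)$-rank less than $K$.

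We deduce by induction that, for $j\le L_0+1$, every union of two $j$-segments has $j$-rank less than $m$. For $j=1$ the rank is at most two. A union of two $(j+1)$-segments consists of $2R$ $j$-segments. Each of its displacements belongs to a union of two of these, and there are at most $4R^2$ such unions. By (A) and the inductive hypothesis, each contributes fewer than $K$ members to any $(j+1)$-independent sequence. The $(j+1)$-rank is thus less than $4R^2K=m$.

In particular, the actual run of $T$ steps has $(L_0+1)$-rank less than $m$. This run is a single procedure, so Theorem 5 can be applied to it without counting states, even with $K=1$. Do so for $j=L_0+1,\dots,L$, each time replacing the current bound $m'$ by $\lceil m'/4R^2\rceil$. Since $(4R^2)^{L-L_0}\ge N$, with probability $1-o(1)$ the run has $(L+1)$-rank zero. That is, each of its points satisfies
$$|x|\ge Q^3\|x\|.\tag{6}$$
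As shown after Theorem 1, the same then holds, with probability $1-o(1)$, for the run on $\phi$.

It remains to show that (6) excludes success. Since $\eta\le1/4$,
$$\tfrac38|x|^2-b\cdot x\le\phi(x)-\phi(0)\le\tfrac58|x|^2-b\cdot x .$$
The common null space of the $G_j$ is uniformly distributed and has dimension at least $N/2$. With probability $1-o(1)$, the projection $y$ of $b$ on it has $|y|^2=b\cdot y=\|y\|^2\ge1/3$. Then $\phi(y)-\phi(0)\le-1/8$. A successful point must therefore have $\phi(x)-\phi(0)\le-1/16$, and so
$$\|x\|\ge b\cdot x\ge\tfrac38|x|^2+\tfrac1{16}>\tfrac14|x| .$$
This contradicts (6). *QED.*

COROLLARY 1. Fix $\epsilon>0$. No method with storage $N^{2-\epsilon}(\ln\kappa)^{O(1)}$ and $(N\ln\kappa)^{O(1)}$ digits succeeds with probability $1/2$, within $(N\ln\kappa)^{O(1)}$ gradient evaluations, on all functions of type $(\kappa,1/4)$.

PROOF: Choose $\gamma<1$ so small that the storage is at most $N^2$, and take $\delta=\gamma/2$. *QED.*

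COROLLARY 2. Theorem 6 remains true if each evaluation also returns $\phi(x)-\phi(0)$ with an adversarial error of at most $\eta|x|^2$.

PROOF: The number $\frac12x\cdot(g(x)-b)$ has this accuracy, and the method can already form it from the gradient. *QED.*

## 5. Variance estimates and storage

Two constructions show that little room is left in Theorem 6. In both, $\kappa=\exp(N^\gamma)$ and $\eta\le1/4$, and the evaluation points have $O(\ln\kappa)$ digits.

The first stores a variance estimate. It uses Davidon's update with $\lambda=1/2$, which is also a space dilation (Shor, 1970). Comparable counts are known for cutting planes (Vaidya, 1996), and we include the short proof for comparison only.

THEOREM 7. There is a deterministic method with storage $O(N^2\ln\kappa)$ which succeeds on every function of type $(\kappa,\eta)$ within $O(N\ln\kappa)$ evaluations.

PROOF: Put $\nu=N\log_2(2\kappa)$ and $\beta=100\nu$. Begin with $x=0$ and $V=I$. In each iteration, define
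$$s=-Vg,\qquad\sigma=g\cdot Vg,\qquad g^*=g(x+s),\qquad r=Vg^*,\qquad\rho=g^*\cdot r .$$
If $g^*\cdot s>\beta\sigma$, replace $V$ by $V-rr^{\mathsf T}/2\rho$. Otherwise replace $x$ by $x+s/4\beta$ and evaluate $g$ there.

For the analysis, use coordinates in which $A=I$, and put $\Lambda=V^{-1}$. Initially $\kappa^{-1}I\preceq\Lambda\preceq I$. Always $\frac34|s|^2\le g^*\cdot s+\sigma$, and while $\Lambda\preceq2I$ we have $|g^*|\le4|s|$.

When $V$ is changed, $|s|^2\le2g^*\cdot s$, and Schwarz's inequality gives $\rho\ge(g^*\cdot s)^2/\sigma\ge\beta\,g^*\cdot s$. The change adds $g^*g^{*\mathsf T}/\rho$ to $\Lambda$. This term has norm at most $32/\beta$, and it doubles the determinant. Hence $\Lambda\preceq2I$ would persist through $\lfloor\nu\rfloor+1$ changes, which is more than the determinant permits. There are thus at most $\nu$ changes, and $\Lambda\preceq2I$ throughout.

When $x$ is changed, $|s|^2\le2\beta\sigma$, so $\phi$ decreases by at least $\sigma/8\beta$. Also $\sigma\ge|g|^2/2$, which is at least half the excess of $\phi$ above its minimum. So $O(\beta)$ such steps halve the excess.

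Until then, $|g|$, $|s|$ and the eigenvalues of $\Lambda$ lie between $\kappa^{-O(1)}$ and $\kappa^{O(1)}$. Rounding the stored quantities to $O(\ln\kappa)$ digits disturbs each estimate by an arbitrarily small power of $\kappa$, which the constants absorb. *QED.*

The second method never stores its variance estimate $SS^{\mathsf T}$, but recomputes each column of $S$ when it is wanted. We use Theorem 1 of Liu, Nguyen and Yang (2025): a non-singular integer system of order $N$, with read-only entries bounded by $U$, can be solved with high probability to entrywise relative accuracy $\epsilon$, in time polynomial in $N$ and $\log(U/\epsilon)$, using $O(N\log NU)$ bits of working space.

THEOREM 8. There is a randomized method with storage $N\ln\kappa\,(\ln N)^{O(1)}$ which succeeds on every function of type $(\kappa,\eta)$, with probability $1-o(1)$, within $N^{O(\ln N)}$ evaluations.

PROOF: Suppose $A_S=S^{\mathsf T}AS$ satisfies $I\preceq A_S\preceq kI$. Initially $S=I$ and $k=\kappa$. Read $N^2$ fresh pairs of standard normal vectors $z,z'$ from the random string. For each pair, put $y=S^{\mathsf T}(g(Sz)-g(Sz'))$, and let $C=\sum yy^{\mathsf T}$.

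Except with exponentially small probability, all pairs have $\|z-z'\|^2\le4N$. Then $y\cdot A_S^{-1}y\le7Nk$, so $C\preceq\tau^2A_S$, where $\tau=N^2\sqrt k$. Therefore
$$C^{1/2}\preceq\tfrac12(C/\tau+\tau I)\preceq\tau A_S .$$

For a unit vector $v$, the number $v\cdot y$ increases at a rate of at least $\frac34v\cdot A_Sv$ as $z$ moves along $v$. So $|v\cdot y|\ge\frac14v\cdot A_Sv$ with probability at least $1/2$. Complements of slabs have Vapnik–Chervonenkis dimension $O(N)$. By the $\epsilon$-net theorem (Haussler and Welzl, 1987), except with exponentially small probability, the sample meets every such set of probability at least $1/2$.

Thus $v\cdot A_Sv\le4(v\cdot Cv)^{1/2}$ for all unit $v$. A positive definite matrix is at most $N$ times its diagonal, so in a basis of eigenvectors of $C$ we obtain $A_S\preceq4NC^{1/2}$. It follows that $S^+=(2\tau)^{1/2}SC^{-1/4}$ satisfies
$$2I\preceq A_{S^+}\preceq8N^3\sqrt k\,I .$$
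Allowing errors of size $\kappa^{-O(1)}$ in all quantities, we may take $k^+=N^4\sqrt k$. After $O(\ln N)$ rounds, $k\le N^9$. Steepest descent in the variables $S^{-1}x$ then succeeds in $O(N^9)$ steps.

An entry of $C$ can be recomputed from polynomially many gradients and columns of $S$. A column of $C^{-1/4}$ is obtained from
$$C^{-1/4}=\frac1{\pi\sqrt2}\int_0^\infty t^{-1/4}(C+tI)^{-1}dt$$
by the trapezoidal rule in $\ln t$, with $O(\ln^2\kappa)$ nodes. Each node needs one linear system, which we round and pass to the cited solver. We take medians of $O(\ln N)$ runs, and assign fixed parts of the random string to each system, so that recomputation always gives the same answer.

Each round therefore multiplies the cost of a column by $N^{O(1)}$, and adds $O(N\ln\kappa\ln N)$ bits of storage. *QED.*

## 6. Conclusion

For almost quadratic functions with $\kappa=\exp(N^\gamma)$, there are two regimes for methods which use only gradients, at points with the number of digits allowed in Theorem 6. With room for a variance matrix, $O(N\ln\kappa)$ evaluations suffice. With storage smaller by any fixed power of $N$, down to that of $(\ln N)^{O(1)}$ vectors, the number required is $N^{\Theta(\ln N)}$. In this sense the advantage Davidon claimed for the matrix holds against all methods with substantially less storage.

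The proof leaves three matters open:

1. Whether exact function values remove the obstacle. They would let a method search by bisection for the slabs discarded in Theorem 1, so the present argument does not cover them.
2. What storage is needed when $\kappa$ is only a power of $N$.
3. Whether exact quadratics can be minimized with both nearly linear storage, measured in bits, and a nearly linear number of evaluations.

## References

ALBERTI, G. (1991). A Lusin type theorem for gradients, *J. Funct. Anal.*, Vol. 100, p. 110.

BALOGH, Z. M. (2003). Size of characteristic sets and functions with prescribed gradient, *J. Reine Angew. Math.*, Vol. 564, p. 63.

BLANCHARD, M. (2024). Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems, arXiv:2404.06720.

BLANCHARD, M., ZHANG, J., and JAILLET, P. (2023). Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal, arXiv:2302.04963.

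BRAVERMAN, M., HAZAN, E., SIMCHOWITZ, M., and WOODWORTH, B. (2020). The gradient complexity of linear regression, *Proc. Conference on Learning Theory*.

CHEN, X., and PENG, B. (2023). Memory-query tradeoffs for randomized convex optimization, *Proc. IEEE Symposium on Foundations of Computer Science*.

DAVIDON, W. C. (1968). Variance algorithm for minimization, *The Computer Journal*, Vol. 10, p. 406.

HAUSSLER, D., and WELZL, E. (1987). ε-nets and simplex range queries, *Discrete Comput. Geom.*, Vol. 2, p. 127.

LE GRUYER, E. (2009). Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space, *Geom. Funct. Anal.*, Vol. 19, p. 1101.

LIU, Y., NGUYEN, H.-A., and YANG, J. (2025). Numerical linear algebra in linear space, arXiv:2507.02433.

MARSDEN, A., SHARAN, V., SIDFORD, A., and VALIANT, G. (2022). Efficient convex optimization requires superlinear memory, arXiv:2203.15260.

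MENART, M., NIKOLOV, A., and SHAMIR, O. (2026). Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory, arXiv:2607.24827.

PITT, L. D. (1978). Local times for Gaussian vector fields, *Indiana Univ. Math. J.*, Vol. 27, p. 309.

SHOR, N. Z. (1970). Utilization of the operation of space dilatation in the minimization of convex functions, *Cybernetics*, Vol. 6, p. 7.

VAIDYA, P. M. (1996). A new algorithm for minimizing convex functions over convex sets, *Math. Programming*, Vol. 73, p. 291.

WELLS, J. C. (1973). Differentiable functions on Banach spaces with Lipschitz derivatives, *J. Differential Geometry*, Vol. 8, p. 135.

WOODWORTH, B., and SREBRO, N. (2019). Open problem: the oracle complexity of convex optimization with limited memory, arXiv:1907.00762.

YU, J., and BLANCHARD, M. (2026). Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems, arXiv:2611.29320.
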